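# Optimal PAC Verification for SVMs and Other Convex Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed to verify that a predictor supplied by an untrusted learner has population risk within $\varepsilon$ of optimal. For the hinge loss, with data in the unit ball of $\mathbb R^d$ and predictors of norm at most $R$, the answer is $\Theta(R\min\{d^{1/4},R^{1/3}\}/\varepsilon^2)$, with no logarithmic factors. The dimension-free complexity is therefore $\Theta(R^{4/3}/\varepsilon^2)$, whereas learning takes $\Theta(R^2/\varepsilon^2)$ examples. The upper bound extends to all non-negative convex Lipschitz losses. It needs a single message from a learner who uses $O(R^2/\varepsilon^2)$ examples. The lower bound allows any amount of interaction.

## 1. Introduction

Support vector machines (SVMs) can be trained with a number of examples that depends on the norm of the predictor and not on the dimension. When this number is still too large, a client may ask someone with more data to do the training. A holdout set then tells the client the risk of the returned predictor. It does not tell the client whether a much better predictor exists, since that is a statement about the whole class.

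Goldwasser et al. (2021) formalized this task as *PAC verification*, and asked when verifying takes fewer examples than learning. Savings are known for some classes, such as unions of intervals (Mutreja & Shafer, 2023). To our knowledge, the question has remained open for norm-bounded convex learning, even for binary SVMs. Existing results place the dimension-free complexity between $R/\varepsilon^2$ and $R^2/\varepsilon^2$, and the latter is the cost of retraining from scratch (see Table 1).

In this paper, we close this gap in every dimension. The learner sends a duality gap certificate, which reduces verification to checking a claim about the mean of a random vector. Checking this claim in Euclidean norm can be as expensive as learning. However, because the loss is non-negative, a false claim is only harmful along directions in which the vector has a small first absolute moment. We design a test for such directions. The resulting protocol has the following properties:

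- The verifier's sample size is *optimal up to a constant*, jointly in the norm, the dimension, the accuracy and the bound on the optimal risk.
- It only needs *values and subgradients* of the loss, so it covers logistic regression and structural SVMs.
- The honest learner needs no more data, up to a constant, than the stochastic subgradient method.

## 2. PAC Verification of Convex Learning

Let $W$ be the Euclidean ball of radius $R$ around $0$ in $\mathbb R^d$. We consider a loss $f(w,z)\ge0$ that is convex in $w$, with a measurable choice of subgradients satisfying $\|\nabla f(w,z)\|\le1$. Examples $z$ are drawn independently from an unknown distribution. We write
$$F(w):=\mathbb E f(w,z),\qquad F^*:=\min_{w\in W}F(w),$$
and call $w\in W$ *$\varepsilon$-optimal* if $F(w)\le F^*+\varepsilon$.

We assume a known bound $F^*\le L$. In the usual applications this holds for every distribution, by taking $w=0$. We can use $L=1$ for the hinge and logistic losses, and the largest task loss for a structural SVM. The loss itself may be of order $R$ on $W$.

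**Protocols.** A prover and a verifier draw independent samples and exchange messages, which may contain real numbers. The verifier then rejects or outputs some $w\in W$. Following Goldwasser et al. (2021), we require two properties for every distribution with $F^*\le L$:

- *Completeness.* With the honest prover, the verifier outputs an $\varepsilon$-optimal predictor with probability at least $2/3$.
- *Soundness.* With any prover, even one that knows the distribution, the verifier outputs a predictor that is not $\varepsilon$-optimal with probability at most $1/3$.

## 3. The Duality Gap Certificate

We first recall how a list of points certifies the accuracy of its average (Nemirovski et al., 2010; Lan et al., 2012). Given $w_1,\dots,w_K\in W$ with average $\hat w$, define
$$g(z):=\frac1K\sum_{t=1}^K\nabla f(w_t,z),\qquad \delta(z):=f(\hat w,z)-\frac1K\sum_{t=1}^K\big[f(w_t,z)+\langle\nabla f(w_t,z),\hat w-w_t\rangle\big].$$
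Then $\|g(z)\|\le1$ and $0\le\delta(z)\le4R$. Averaging the subgradient inequalities gives
$$f(w,z)\ge f(\hat w,z)-\delta(z)+\langle g(z),w-\hat w\rangle\qquad\text{for all }w,z.\tag{1}$$
Let $m:=\mathbb E g(z)$ and $\sigma(u):=\max_{w\in W}\langle u,\hat w-w\rangle$. The function $\sigma$ is non-negative and $2R$-Lipschitz, and (1) implies
$$F(\hat w)-F^*\le\mathrm{gap}:=\mathbb E\delta(z)+\sigma(m).\tag{2}$$
For structural SVMs, $\delta(z)$ has the form of the per-example term in the duality gap of Lacoste-Julien et al. (2013).

**What Has to Be Checked.** The scalar $\mathbb E\delta$ is cheap to check. The prover will also claim a value $u$ for $m$. Suppose that $\mathbb E\delta+\sigma(u)\le\varepsilon/2$, and yet $\hat w$ is not $\varepsilon$-optimal. We show in Appendix C that there is then a vector $v$ with
$$\|v\|\le\rho\qquad\text{and}\qquad\langle v,u-m\rangle\ge\eta\max\{1,\ \mathbb E|\langle v,g\rangle|\},\tag{3}$$
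where $\rho=R/L$ and $\eta=\varepsilon/(7L)$. It therefore suffices to detect (3).

## 4. Testing a Claimed Mean

In this section, $g$ is any random vector in the unit ball of $\mathbb R^d$ with mean $m$, and $\rho\ge1$ and $\eta\in(0,1]$ are arbitrary.

The test draws $k$ copies of $g$, called *anchors*, and writes $u-m$ as a linear combination of the anchors plus a residual. If every coefficient is much smaller than $\eta/k$, and the residual is much shorter than $\eta/\rho$, then (3) cannot plausibly hold. Ridge regression gives such a decomposition, with a residual that is cheap to test.

The difficulty is that (3) only controls a first moment, so a few anchors may carry most of $\sum_i|\langle v,g_i\rangle|$. Their coefficients must be controlled individually. We therefore proceed in stages. An anchor whose coefficient looks small is retired. The contribution of the remaining anchors is regressed on them again, with a larger ridge parameter.

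**Parameters.** For a sufficiently large absolute constant $C$, let
$$k:=\big\lceil\rho\min\{d^{1/4},\rho^{1/3}\}\big\rceil,\quad r:=\min\{d,k\},\quad J:=\Big\lfloor\frac{\log_2r}{24}\Big\rfloor,\quad\tau:=\frac{\eta}{1600k},\quad\omega:=\frac{\eta^2}{\rho^2}.$$
Let $n$ be the least power of two with $n\ge C/(k\tau^2)$, and $N$ the least power of two with $N\ge3n\rho^2/k$. Thus $n=\Theta(k/\eta^2)$ and $N=\Theta(\rho^2/\eta^2)$. Stage $j$ uses
$$\mu_j:=2^{8j},\qquad\tau_j:=2^{-j}\tau,\qquad n_j:=2^{-j}n,\qquad N_j:=2^{-j}N.$$
These sample sizes are integers for $j\le J$.

> **Algorithm 1: Staged Test of a Claimed Mean**
>
> *Input:* vectors $u,u_0,\dots,u_J$ in the unit ball.
>
> Draw anchors $g_1,\dots,g_k$. Let $A_0:=\{1,\dots,k\}$ and $U_0:=I$. Throughout, $G_j$ is the $d\times k$ matrix whose $i$-th column is $g_i$ if $i\in A_j$, and zero otherwise.
>
> **for** $j=0,\dots,J$ **do**
>
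> - Let $V_j:=(G_jG_j^T+\mu_jI)^{-1}$, $\ \Theta_j:=G_j^TV_jU_j$ and $T_j:=\mu_jV_jU_j$. Write $\theta_{ij}$ for the $i$-th row of $\Theta_j$.
> - **(a)** Reject if $|\langle\theta_{ij},u-u_j\rangle|>\tau_j$ for some $i\in A_j$.
> - **(b)** Draw fresh samples $g'_1,\dots,g'_{n_j}$ and put $a_{il}:=\langle\theta_{ij},u_j-g'_l\rangle$. Let $A_{j+1}:=\{i\in A_j:(\sum_la_{il})^2+\sum_la_{il}^2>n_j^2\tau_j^2\}$.
> - **(c)** Reject if $|A_{j+1}|>2^{-24(j+1)}r$. Otherwise let $U_{j+1}:=G_{j+1}\Theta_j$.
>
> **(d)** Let $T:=\sum_jT_j$, and let $\bar g,\bar g'$ be the means of two fresh batches of $n$ samples. Accept if and only if $Q:=\langle T(u-\bar g),T(u-\bar g')\rangle\le\omega/8$.

**The Decomposition.** By definition, $U_j=T_j+G_j\Theta_j=T_j+(G_j-G_{j+1})\Theta_j+U_{j+1}$. If step (d) is reached, then $A_{J+1}$ is empty because $2^{-24(J+1)}r<1$. Summing over $j$ then gives, for every $x\in\mathbb R^d$,
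$$x=Tx+\sum_{j=0}^J\ \sum_{i\in A_j\setminus A_{j+1}}\langle\theta_{ij},x\rangle\,g_i.\tag{4}$$
Each stage has its own estimate $u_j$ of the mean. This keeps the decomposition independent of the sampling error in an honest claim $u$. We obtain the following guarantee (proof in Appendix B).

**Theorem 1.** *Algorithm 1 draws $O(k/\eta^2)$ samples, and has the following properties.*

1. *If $u,u_0,\dots,u_J$ are the means of independent batches of $N,N_0,\dots,N_J$ copies of $g$, it accepts with probability at least $0.95$.*
2. *For any fixed input such that some $v$ satisfies (3), it rejects with probability at least $0.95$.*

## 5. Optimal Verification for SVMs

Algorithm 2 combines the certificate with the test.

> **Algorithm 2: One-Message Verification Protocol**
>
> *Prover.* Let $K:=\lceil CR^2/\varepsilon^2\rceil$ and $w_1:=0$. Using fresh examples $z_t$, compute $w_{t+1}:=\mathrm{Proj}_W\big(w_t-\frac R{\sqrt K}\nabla f(w_t,z_t)\big)$. Then compute the means $u,u_0,\dots,u_J$ of $g(z)$ on fresh batches of sizes $N,N_0,\dots,N_J$. Send these means and $w_1,\dots,w_K$.
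>
> *Verifier.*
> 1. Reject unless all $w_t$ lie in $W$ and all claimed means lie in the unit ball.
> 2. Let $\bar\delta$ be the mean of $\delta(z)$ on $\lceil CR/\varepsilon\rceil$ examples. Reject if $\bar\delta+\sigma(u)>\varepsilon/4$.
> 3. Run Algorithm 1 on $g(z)$ with $\rho=R/L$ and $\eta=\varepsilon/(7L)$. Output $\hat w$ if it accepts, and reject otherwise.

**Sample Complexity.** Our main result bounds the cost of this protocol (proof in Appendix C). All constants hidden by $O$ and $\Omega$ are absolute.

**Theorem 2.** *Let $d\ge1$ and $0<32\varepsilon\le L\le R$, and put*
$$n^*:=\frac{RL}{\varepsilon^2}\min\big\{d^{1/4},\,(R/L)^{1/3}\big\}.$$
*For every loss as in Section 2, Algorithm 2 is complete and sound. The verifier draws $O(n^*)$ examples, and the honest prover draws $O(R^2/\varepsilon^2)$.*

Both parties use a number of arithmetic operations and loss queries that is polynomial in $d$ and $R/\varepsilon$.

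**A Matching Lower Bound.** The rate $n^*$ cannot be improved, even for a binary SVM (proof in Appendix D).

**Theorem 3.** *In the same range of parameters, let $f(w,(x,y))=\max\{0,L-y\langle w,x\rangle\}$, with $\|x\|\le1$ and $y=\pm1$. In every complete and sound protocol, the verifier draws $\Omega(n^*)$ examples, whatever the number of rounds and the sample size of the prover. Without a prover, $\Omega\big(\frac{RL}{\varepsilon^2}\min\{\sqrt d,R/L\}\big)$ examples are necessary.*

For the standard hinge loss ($L=1$), the cost of verification thus grows as $d^{1/4}$ until $d=R^{4/3}$, and is constant in $d$ from then on. The lower bound for learning grows as $d^{1/2}$ until $d=R^2$.

## 6. Related Work

| Approach | Type of bound | Verifier's examples |
|---|---|---|
| retraining by stochastic subgradient | upper | $O(R^2/\varepsilon^2)$ |
| estimating the gap on a fresh sample (Lan et al., 2012) | upper | $O(R^2/\varepsilon^2)$ |
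| shattered set of $R^2$ orthonormal points (from Mutreja & Shafer, 2023) | lower | $\Omega(R/\varepsilon^2)$ |
| this paper | both | $\Theta(R^{4/3}/\varepsilon^2)$ |

*Table 1. Verification for the standard hinge loss, with unrestricted dimension.*

Goldwasser et al. (2021) show that verification is cheaper than learning for some classes and not for others. Mutreja & Shafer (2023) prove an $\Omega(\sqrt D/\varepsilon^2)$ lower bound for VC dimension $D$, and an $O(\sqrt D/\varepsilon^{2.5})$ upper bound for unions of $D$ intervals. Gur et al. (2024) give protocols for classes of Boolean functions. Bun et al. (2026) relate verification to identity testing against a class of distinguishers. Ngo & Kim (2026) certify statistical query algorithms by rechecking their answers, which saves on the cost of adaptivity but still estimates each query to about the learner's tolerance.

Without a prover, Kong & Valiant (2018) estimate the optimal squared error from few examples, under moment and covariance assumptions. Chen et al. (2026) show that distribution-free testing of halfspaces from samples is as hard as learning them.

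Several of our ingredients are standard. The certificate of Section 3 is known. The statistic in step (d) is a split-sample form of the one used by Chen & Qin (2010), and ridge-regularized mean tests appear in Harchaoui et al. (2007). Repeated screening of coordinates is used in distilled sensing (Haupt et al., 2011). Our lower bound uses the simulated prover of Chiesa & Gur (2018) and Mutreja & Shafer (2023), together with the second moment method for testing (Baraud, 2002; Paninski, 2008). The new elements are the reduction to (3), the staged decomposition that tests it, and the hard SVM instance.

## 7. Discussion

We have determined the sample complexity of verifying norm-bounded convex learning up to a constant. Verification is polynomially cheaper than learning in high dimension, and further rounds of interaction do not improve the worst-case rate.

The result concerns the convex risk, predictors in $W$, and constant confidence. We have not tried to make the constants practical. The lower bound is proved for the hinge loss, and particular smooth losses may be cheaper to verify. We also do not know whether the message can be much shorter than $R^2/\varepsilon^2$ vectors.

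---

# Supplementary Material

**Outline.** Appendix A bounds the variance of the coefficients and residuals in Algorithm 1. Appendix B uses these bounds to prove Theorem 1. Appendix C proves Theorem 2, and Appendix D proves Theorem 3.

## A. Variance of the Coefficients and Residuals

Let $\Sigma:=\mathbb E gg^T$, so that $\operatorname{tr}\Sigma\le1$ and $\operatorname{Cov}(g)\preceq\Sigma$. For matrices, $\|\cdot\|_p$ is the Schatten $p$-norm. The first lemma shows that $k$ anchors whiten $\Sigma$ in Schatten norms without a logarithmic loss.

**Lemma A.1.** *Let $B:=\Sigma^{1/2}V_0\Sigma^{1/2}$. With probability at least $1-2^{-8}$ over the anchors,*
$$\|B\|_p\le32\,r^{1/p}/k\qquad\text{for }p\in\{1,2,8\}.\tag{5}$$

*Proof.* We use a special case of the Lieb–Thirring inequality:
$$0\preceq X'\preceq X\quad\Longrightarrow\quad\operatorname{tr}(X')^8\le\operatorname{tr}(X^7X').\tag{6}$$
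To prove it, write $X'=X^{1/2}ZX^{1/2}$ with $0\preceq Z\preceq I$. Then $X'$ has the same spectrum as $Z^{1/2}XZ^{1/2}$. For a unit eigenvector $e$ of the latter, $x:=Z^{1/2}e$ has norm at most one, so $(x^TXx)^8\le x^TX^8x$ by Jensen's inequality. Summing over an orthonormal eigenbasis gives (6).

Let $M_t:=(I+\sum_{i\le t}g_ig_i^T)^{-1}$ and $B_t:=\Sigma^{1/2}M_t\Sigma^{1/2}$, so that $B_k=B$. Since $g_{t+1}^TM_tg_{t+1}\le1$, the Sherman–Morrison formula gives
$$M_{t+1}\preceq M_t-\tfrac12M_tg_{t+1}g_{t+1}^TM_t.$$
Hence $B_{t+1}\preceq B_t$ and $\mathbb E[B_{t+1}\mid g_1,\dots,g_t]\preceq B_t-\frac12B_t^2$. By (6), the numbers $b_t:=\mathbb E\operatorname{tr}B_t^8$ satisfy
$$b_{t+1}\le b_t-\tfrac12\mathbb E\operatorname{tr}B_t^9.$$

Hölder's inequality gives $\operatorname{tr}B_t^9\ge(\operatorname{tr}B_t^8)^{8/7}$, because $\operatorname{tr}B_t\le1$. It also gives $\operatorname{tr}B_t^9\ge d^{-1/8}(\operatorname{tr}B_t^8)^{9/8}$. By Jensen's inequality,
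$$b_{t+1}\le b_t-\alpha b_t^{1+1/q}\qquad\text{for }(\alpha,q)=(\tfrac12,7)\text{ and }(\alpha,q)=(\tfrac12d^{-1/8},8).$$
As long as $b_{t+1}>0$, this implies $b_{t+1}^{-1/q}\ge b_t^{-1/q}+\alpha/q$. Therefore $b_k\le(q/(\alpha k))^q$, and
$$b_k\le\min\{(14/k)^7,\ d(16/k)^8\}\le r(16/k)^8.$$

Markov's inequality proves (5) for $p=8$. If $r=d$, the other cases follow from $\|B\|_p\le d^{1/p-1/8}\|B\|_8$. If $r=k$, they follow from $\|B\|_1\le1$ and $\|B\|_2\le\|B\|_1^{3/7}\|B\|_8^{4/7}$. ∎

The next lemma is deterministic. It holds however the sets $A_j$ were selected.

**Lemma A.2.** *At every stage $j$ that is reached, $\|\theta_{ij}\|\le2^{-4j-1}$ for all $i$. If (5) holds, then also*
$$\|\Theta_j\Sigma\Theta_j^T\|_1\le32\cdot2^{-28j}\,\frac rk,\qquad\|\Theta_j\Sigma\Theta_j^T\|_2\le32\cdot2^{-12j}\,\frac{\sqrt r}k.\tag{7}$$
*If (5) holds and step (d) is reached, then $\|T\Sigma T^T\|_p\le64\,r^{1/p}/k$ for $p\in\{1,2\}$.*

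*Proof.* For $j\ge1$, let $H_j:=G_j^TV_jG_j$ and $Y_j:=\mu_jV_jG_j$. Then $\Theta_j=H_j\Theta_{j-1}$ and $T_j=Y_j\Theta_{j-1}$. A singular value decomposition of $G_j$ shows that
$$0\preceq H_j\preceq I,\qquad H_j\preceq G_j^TG_j/\mu_j,\qquad Y_j^TY_j\preceq\mu_jH_j.$$
The operator norm of $\Theta_0$ is at most $\max_{s\ge0}s/(1+s^2)=1/2$, so the same bound holds for every $\Theta_j$. For $j\ge1$ we have $\|H_je_i\|^2\le(H_j)_{ii}\le1/\mu_j$. This proves the bound on $\theta_{ij}$.

Both $\Theta_0^T\Theta_0$ and $T_0^TT_0$ are $\preceq V_0$. Hence $\|\Theta_0\Sigma\Theta_0^T\|_p$ and $\|T_0\Sigma T_0^T\|_p$ are at most $\|B\|_p$. This gives (7) for $j=0$. Since each $H_j$ is a contraction, it also gives $\|\Theta_j\Sigma\Theta_j^T\|_8\le32r^{1/8}/k$ for all $j$.

Now let $j\ge1$, $p\in\{1,2\}$ and $1/q:=1/p-1/8$. Check (c) ensures that $\operatorname{tr}H_j\le|A_j|/\mu_j\le2^{-32j}r$, so
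$$\|H_j^2\|_q\le\|H_j\|_q\le(2^{-32j}r)^{1/q}.$$
For $X\succeq0$, Hölder's inequality for Schatten norms gives $\|YXY^T\|_p\le\|Y^TY\|_q\|X\|_8$. Take $X=\Theta_{j-1}\Sigma\Theta_{j-1}^T$. The choice $Y=H_j$ proves (7). The choice $Y=Y_j$ proves the same bounds for $T_j\Sigma T_j^T$, multiplied by $\mu_j$. In particular,
$$\|T_j\Sigma T_j^T\|_p\le32\cdot2^{-4j}r^{1/p}/k\qquad\text{for all }j\ge0.$$
Finally, $\|T\Sigma T^T\|_p^{1/2}=\|T\Sigma^{1/2}\|_{2p}$ satisfies the triangle inequality in $T$, and $(\sum_j2^{-2j})^2\le2$. ∎

## B. Analysis of Algorithm 1

### B.1 Setup

The algorithm draws at most $k+4n=O(k/\eta^2)$ samples. Its parameters satisfy
$$n_j\tau_j^2\ge2^{-3j}C/k,\qquad n_j\tau_j\ge4^{-j},\qquad k^2\ge\rho^2\sqrt r,\qquad N\ge n\sqrt r.\tag{8}$$
The first two follow from the choice of $n$. The third holds because $k\ge\rho d^{1/4}$ or $k\ge\rho^{4/3}$. The fourth follows from $k\sqrt r\le k^{3/2}\le(2\rho^{4/3})^{3/2}\le3\rho^2$.

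**The Final Statistic.** Suppose that (5) holds and step (d) is reached. Lemma A.2 and (8) give
$$\frac{\|T\Sigma T^T\|_2}n\le\frac\omega C,\qquad\frac{\|T\Sigma T^T\|_1}N\le\frac\omega C.\tag{9}$$
Condition on everything before step (d), and let $y:=T(u-m)$. Then
$$Q=\|y\|^2+\langle y,\xi\rangle+\langle y,\xi'\rangle+\langle\xi,\xi'\rangle,$$
where $\xi,\xi'$ are independent and centered, with covariance $\preceq T\Sigma T^T/n$. The three random terms are uncorrelated, so
$$\mathbb EQ=\|y\|^2,\qquad\operatorname{Var}Q\le2\|y\|^2\omega/C+\omega^2/C^2.\tag{10}$$

### B.2 Accepting Honest Claims

*Proof of Theorem 1, part 1.* Run the algorithm without stopping at check (a), and bound the probability of failing (a) separately. In this run, $\Theta_j$ and $A_j$ are independent of $u$, of $u_j$, and of the samples of stage $j$. Likewise, $T$ is independent of $u$.

Fix anchors satisfying (5), and condition on the stages before $j$. Let $s_i:=\theta_{ij}^T\Sigma\theta_{ij}$. These are the diagonal entries of $\Theta_j\Sigma\Theta_j^T$, so (7) gives
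$$\sum_is_i\le32\cdot2^{-28j}r/k,\qquad\sum_is_i^2\le32^2\cdot2^{-24j}r/k^2.$$

*Check (a).* The variable $\langle\theta_{ij},g-m\rangle$ is centered, is bounded by $2^{-4j}$ in absolute value, and has variance at most $s_i$. The mean of $N'$ copies therefore has fourth moment at most $3s_i^2/N'^2+2^{-8j}s_i/N'^3$. We apply this to $u$ and $u_j$, and use $(a-b)^4\le8(a^4+b^4)$. By Markov's inequality and a union bound, (a) fails with probability at most
$$\frac{48\sum_is_i^2}{(N_j\tau_j^2)^2}+\frac{16\sum_is_i}{N_j\tau_j^2}\cdot\frac{2^{-8j}}{(N_j\tau_j)^2}.$$
By (8), $N_j\tau_j^2\ge2^{-3j}C\sqrt r/k$ and $N_j\tau_j\ge4^{-j}\sqrt r$. Both terms are thus $O(2^{-j}/C)$.

*Check (c).* Since $N_j\ge n_j$, both $\mathbb E(\sum_la_{il})^2$ and $\mathbb E\sum_la_{il}^2$ are at most $2n_js_i$. Hence
$$\mathbb E|A_{j+1}|\le\frac{4\sum_is_i}{n_j\tau_j^2}\le\frac{128}C\,2^{-25j}r.$$
By Markov's inequality, (c) fails with probability $O(2^{-j}/C)$.

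*Check (d).* By independence and (9), $\mathbb E[\|y\|^2\mid T]\le\omega/C$. So $\|y\|^2\le\omega/16$ except with probability at most $16/C$. In that case, (10) and Chebyshev's inequality show that $Q>\omega/8$ with probability $O(1/C)$.

Summing over the stages, the rejection probability is at most $2^{-8}+O(1/C)$. This is below $0.05$ for large $C$. ∎

### B.3 Rejecting False Claims

The following lemma shows that an anchor with a large coefficient is rarely retired. It needs no bound on the variance of that coefficient, which is why step (b) includes the sum of squares.

**Lemma B.1.** *Let $a_1,\dots,a_n$ be i.i.d. with mean $h$ and $|a_l|\le t$. Let $E$ be the event $(\sum_la_l)^2+\sum_la_l^2\le t^2$. Then $|h|\Pr(E)\le3t/n$.*

*Proof.* Let $\nu$ be the first index at which $a_1^2+\dots+a_\nu^2>t^2$, or $n$ if there is none. Let $X:=\sum_{l\le\nu}(a_l-h)$. By Wald's identities,
$$\mathbb EX^2=\operatorname{Var}(a_1)\,\mathbb E\nu\le\mathbb E\sum_{l\le\nu}a_l^2\le2t^2.$$
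On $E$ we have $\nu=n$ and $n|h|\le t+|X|$. Thus $n|h|\Pr(E)\le t+\mathbb E|X|\le3t$. ∎

*Proof of Theorem 1, part 2.* Fix $v$ satisfying (3), and let $\Delta:=\langle v,u-m\rangle$. The vector $v$ does not depend on the algorithm's samples. Define
$$Z:=\sum_j\ \sum_{i\in A_j\setminus A_{j+1}}|\langle\theta_{ij},u-m\rangle|\,|\langle v,g_i\rangle|,$$
where $j$ ranges over the stages in which step (b) is executed.

Condition on the anchors and on everything before such a step. Check (a) has passed, so for $i\in A_j$,
$$|\langle\theta_{ij},u-m\rangle|\le\tau_j+|\langle\theta_{ij},u_j-m\rangle|.$$
The variables $a_{il}$ are i.i.d. in $l$ with mean $\langle\theta_{ij},u_j-m\rangle$. By Lemma A.2 and (8), $|a_{il}|\le2^{-4j}\le n_j\tau_j$. Lemma B.1 therefore gives
$$|\langle\theta_{ij},u-m\rangle|\,\Pr(i\notin A_{j+1})\le4\tau_j.$$
Summing over $i$ and $j$, and then averaging over the anchors, we obtain
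$$\mathbb EZ\le8\tau k\,\mathbb E|\langle v,g\rangle|\le8\tau k\Delta/\eta=\Delta/200.$$
Hence $Z\le\Delta/2$ except with probability at most $0.01$.

Suppose that $Z\le\Delta/2$, that (5) holds, and that step (d) is reached. Applying (4) to $x=u-m$ gives $\langle v,y\rangle\ge\Delta-Z\ge\eta/2$, so $\|y\|^2\ge\omega/4$. Acceptance then requires $Q\le\|y\|^2/2$, which has probability $O(1/C)$ by (10). The total acceptance probability is at most $0.01+2^{-8}+O(1/C)\le0.05$. ∎

## C. Analysis of Algorithm 2

We first establish the reduction announced in Section 3. This is the only step that uses $f\ge0$ and $F^*\le L$.

**Lemma C.1.** *If $\mathbb E\delta+\sigma(u)\le\varepsilon/2$ and $\hat w$ is not $\varepsilon$-optimal, then some $v$ satisfies (3) with $\rho=R/L$ and $\eta=\varepsilon/(7L)$.*

*Proof.* Let $w^*$ minimize $F$ over $W$, and put $x:=w^*-\hat w$ and $\Delta:=\langle x,u-m\rangle$. Then $-\langle m,x\rangle\le\sigma(u)+\Delta$. Taking expectations in (1),
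$$\varepsilon<F(\hat w)-F^*\le\mathbb E\delta-\langle m,x\rangle\le\varepsilon/2+\Delta,$$
so $\Delta>\varepsilon/2$.

Since $f(\hat w,z)\ge0$, inequality (1) also gives $\langle g(z),x\rangle\le f(w^*,z)+\delta(z)$. The right side is non-negative, so it bounds the positive part $\langle g(z),x\rangle_+$. Therefore
$$\mathbb E|\langle g,x\rangle|=2\,\mathbb E\langle g,x\rangle_+-\langle m,x\rangle\le2L+2\mathbb E\delta+\sigma(u)+\Delta\le3L+\Delta\le7L\Delta/\varepsilon.$$
Take $v:=x/(2L)$. Then $\|v\|\le R/L$, and $\langle v,u-m\rangle=\Delta/(2L)$ is at least both $\eta$ and $\eta\,\mathbb E|\langle v,g\rangle|$. ∎

*Proof of Theorem 2.* The verifier draws $O(R/\varepsilon+k/\eta^2)=O(n^*)$ examples. Since $\rho/\eta=7R/\varepsilon$, the prover draws at most $K+3N=O(R^2/\varepsilon^2)$ examples. We also have $N\ge CR^2/\varepsilon^2$.

*Completeness.* The regret bound for projected gradient descent (Zinkevich, 2003), with our step size and starting point, states that
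$$\sum_t\langle\nabla f(w_t,z_t),w_t-w\rangle\le R\sqrt K\qquad\text{for all }w\in W.$$
Let $\xi_t:=\mathbb E_z\nabla f(w_t,z)-\nabla f(w_t,z_t)$. These are martingale differences with $\mathbb E\|\xi_t\|^2\le1$. Using $F(\hat w)\le\frac1K\sum_tF(w_t)$, we get
$$\mathrm{gap}\le\max_{w\in W}\frac1K\sum_t\langle\mathbb E_z\nabla f(w_t,z),w_t-w\rangle\le\frac R{\sqrt K}+\frac1K\sum_t\langle\xi_t,w_t\rangle+\frac RK\Big\|\sum_t\xi_t\Big\|.$$
Thus $\mathbb E\,\mathrm{gap}\le2R/\sqrt K$. The gap is non-negative, so it is at most $\varepsilon/16$ except with probability $O(C^{-1/2})$. Condition on such a list $w_1,\dots,w_K$. Then $\hat w$ is $\varepsilon$-optimal by (2).

We have $\mathbb E\|u-m\|^2\le1/N$ and $\operatorname{Var}\delta\le4R\,\mathbb E\delta\le R\varepsilon/4$. Except with probability $O(1/C)$, it follows that $\sigma(u)\le\sigma(m)+\varepsilon/16$ and $\bar\delta\le\mathbb E\delta+\varepsilon/8$, so step 2 passes. Step 3 passes with probability at least $0.95$ by Theorem 1. For large $C$, the total failure probability is below $1/3$.

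*Soundness.* The message is independent of the verifier's examples, so we may fix it. Suppose that it passes step 1 and that $\hat w$ is not $\varepsilon$-optimal. If $\mathbb E\delta+\sigma(u)\le\varepsilon/2$, then step 3 rejects with probability at least $0.95$, by Lemma C.1 and Theorem 1.

Otherwise, $e:=\mathbb E\delta+\sigma(u)-\varepsilon/4$ exceeds $\varepsilon/4$. Then $\mathbb E\delta\le2e$, so $\operatorname{Var}\delta\le8Re$. Passing step 2 requires $\bar\delta\le\mathbb E\delta-e$. By Chebyshev's inequality, this has probability at most $8\varepsilon/(Ce)\le32/C$. ∎

## D. Lower Bounds

We prove Theorem 3. Dividing $w$, $R$, $\varepsilon$ and the loss by $L$, we may assume $L=1$. The loss depends only on $yx$, so we take $y=1$ and specify the law of $x$. Every distribution has $F^*\le F(0)=1$. Let
$$\beta:=16\varepsilon\le\tfrac12,\qquad s:=\big\lfloor\min\{\sqrt d,R^{2/3}\}\big\rfloor.$$
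In this appendix, $n$ is the verifier's sample size. We must show that $n=\Omega(R\sqrt s/\varepsilon^2)$.

### D.1 The Case $s\ge200$

**The Distributions.** Let $\kappa:=R\sqrt s$, so that $\kappa\ge s^2$. We use $s^2\le d$ coordinates, arranged in an $s\times s$ grid, and write $\mathbf 1$ for the sum of their unit vectors. Define
$$x_0:=\mathbf 1/\kappa,\qquad x_i:=\mathbf 1/\kappa-e_i\quad(1\le i\le s^2).$$
These points lie in the unit ball, since $\|x_0\|^2=s^2/\kappa^2$ and $\|x_i\|^2=1-2/\kappa+s^2/\kappa^2$.

The distribution $P_0$ gives mass $1/\kappa$ to each $x_i$ with $i\ge1$, and the remaining mass to $x_0$. Its mean is zero, so its risk satisfies $F_0(w)\ge1$ for all $w$, by Jensen's inequality.

Let the set $S$ contain one cell from each row of the grid, chosen uniformly and independently. Define
$$P_S(x_i):=\frac{1+\beta(1/s-\mathbb 1[i\in S])}\kappa\quad(i\ge1),\qquad P_S(x_0):=P_0(x_0).$$
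The predictor $w_S:=(\kappa/s)\sum_{i\in S}e_i$ has norm $R$. Its loss is $\kappa/s$ at $x_i$ for $i\in S$, and zero at every other point. Hence its risk under $P_S$ is
$$F_S(w_S)=1-\beta(1-1/s).\tag{11}$$

**Lemma D.1.** *Any fixed $w\in W$ is $\varepsilon$-optimal for $P_S$ with probability at most $e^{-s/18}$ over $S$.*

*Proof.* For $i\ge1$, let $f_i$ be the loss of $w$ at $x_i$, and let $q_i:=f_i/(\kappa F_0(w))$. Then $q_i\ge0$ and $\sum_iq_i\le1$. Writing $q(S):=\sum_{i\in S}q_i$, we have
$$F_S(w)\ge F_0(w)(1-\beta q(S))\ge1-\beta q(S).$$
By (11), $\varepsilon$-optimality requires $q(S)\ge15/16-1/s\ge1/s+1/2$.

We have $|\langle w,\mathbf 1\rangle|/\kappa\le\sqrt s$, so $f_i\le1+\sqrt s+|w_i|$. Since $s^{3/2}\le R$, it follows that
$$\|q\|\le\frac{s(1+\sqrt s)+R}\kappa\le\frac3{\sqrt s}.$$
The variable $q(S)$ is a sum of independent terms, one per row, and has mean at most $1/s$. The squared ranges of the terms sum to at most $\|q\|^2\le9/s$. By Hoeffding's inequality, $q(S)$ exceeds its mean by $1/2$ with probability at most $e^{-s/18}$. ∎

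**Lemma D.2.** *Let $\Lambda_S$ be the likelihood ratio of $P_S^n$ to $P_0^n$, and let $\mathbb E_0$ denote expectation under $P_0^n$. If $a:=n\beta^2/\kappa\le1/36$, then $\mathbb E_0\Lambda_S^2\le e^{s/36}$ and $\mathbb E_0|\mathbb E_S\Lambda_S-1|\le0.1$.*

*Proof.* Expanding the product of the likelihood ratios for one example gives
$$\mathbb E_0\Lambda_S\Lambda_{S'}=\Big(1+\frac{\beta^2}\kappa(|S\cap S'|-1)\Big)^n\le e^{a(|S\cap S'|-1)}.$$
Taking $S'=S$ proves the first claim. For independent $S$ and $S'$, the size of the intersection is binomial with parameters $s$ and $1/s$. Hence
$$\mathbb E_0(\mathbb E_S\Lambda_S)^2\le\exp(e^a-1-a)\le e^{a^2}\le1.01.$$
The second claim follows by the Cauchy–Schwarz inequality. ∎

**The Cheating Prover.** Suppose that $n\le\kappa/(36\beta^2)$. Consider the prover that runs the honest strategy on examples from $P_0$, while the verifier samples from $P_S$. The probability of any outcome is obtained by weighting the honest execution under $P_0$ by $\Lambda_S$.

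By completeness under $P_0$ and Lemma D.2, the verifier outputs a predictor with probability at least $2/3-0.1$, on average over $S$. In the honest execution under $P_0$, the output is independent of $S$. The Cauchy–Schwarz inequality and the two lemmas then bound the average probability of an $\varepsilon$-optimal output by
$$\big(e^{s/36}\,e^{-s/18}\big)^{1/2}=e^{-s/72}\le0.1.$$
So for some $S$, the verifier outputs a predictor that is not $\varepsilon$-optimal with probability at least $2/3-0.2>1/3$. This contradicts soundness. Therefore $n>\kappa/(36\beta^2)=\Omega(R\sqrt s/\varepsilon^2)$.

### D.2 The Case $s<200$

Here it suffices to prove $n=\Omega(R/\varepsilon^2)$, using one coordinate. Under $P_\pm$, let $x=-1$ with probability $p_\pm:=(1\pm\beta)/(R+1)$, and $x=1/R$ otherwise.

The risks are $F_\pm(w)=1\pm\beta w/R$ on $[-1,R]$, and they increase as $w$ moves away from this interval. Thus $w\ge R/2$ has excess risk at least $\beta/2$ under $P_+$, and $w<R/2$ has excess risk at least $\beta/2$ under $P_-$. Since $p_+\le3/4$,
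$$\mathrm{KL}(P_-\|P_+)\le\frac{(p_+-p_-)^2}{p_+(1-p_+)}\le\frac{16\beta^2}R.\tag{12}$$

Let the prover run the honest strategy on examples from $P_+$. The verifier must output some $w<R/2$ with probability at least $2/3$ when it samples from $P_+$, and at most $1/3$ when it samples from $P_-$. The total variation distance between $P_+^n$ and $P_-^n$ is therefore at least $1/3$. Pinsker's inequality and (12) give $n=\Omega(R/\varepsilon^2)$.

### D.3 Learning Without a Prover

The last claim of Theorem 3 follows from Assouad's standard argument. Let $D:=\min\{d,\lfloor R^2\rfloor\}$ and $R':=R/\sqrt D\ge1$. Give each of $D$ coordinates an independent uniform sign. An example picks one of these coordinates uniformly, and is drawn along it from the corresponding $P_\pm$ of Section D.2, with $R'$ in place of $R$.

The risk has a minimizer in $\{-1,R'\}^D\subseteq W$. The excess risk of any $w$ is at least $\beta/2$ times the fraction of its coordinates that lie on the wrong side of $R'/2$.

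By (12), two distributions that differ in one sign have divergence at most $16\beta^2/(DR')$. Suppose that $n\le cDR'/\varepsilon^2$ for a small absolute constant $c$. Then their $n$-fold products are within $0.1$ in total variation, so each coordinate of the learner's output is wrong with probability at least $0.45$. The wrong fraction then exceeds $1/8$ with probability at least $(0.45-1/8)/(7/8)>1/3$, and in that case the excess risk exceeds $\beta/16=\varepsilon$. Learning therefore needs $\Omega(R\sqrt D/\varepsilon^2)$ examples. ∎
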